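# THE EVOLUTION OF IMITATIVE LEARNING RULES: Global Stability without a Grain of Truth

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Anderlini and Sabourian (1995) showed that the frequencies of algorithmic learning rules converge if each population contains a 'smart' rule, which maximizes growth at every date. For some computable dynamics no such rule can be inserted. This paper proves global stability under a condition which can be met in *every* system: that births be closed under two kinds of imitation. The imitators predict nothing, and selection need not be computable, continuous, stationary or related to payoffs. Any computable system can be made to satisfy the condition by an arbitrarily small addition to its births. When selection is continuous and total birth is bounded, a second construction gives more. Added rules of total mass $2\varepsilon$ force convergence in norm, along a path of length $O(1+\log(1/\varepsilon))$, and under monotonic selection all limit points of play are Nash equilibria. We also show that no fixed set of rules guarantees stability by its presence alone, and prove a conjecture of Anderlini and Sabourian.

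JEL Classification: C72, C73, D83.

Keywords: Evolution, Learning Rules, Imitation, Computability, Global Stability.

## 1. Introduction

### 1.1. Motivation

Selection among fixed actions can cycle for ever. Anderlini and Sabourian (1995), henceforth AS, proposed that selection among *learning rules* behaves better, provided that the supply of new rules is rich enough. Their main theorem says that, in a computable system with bounded total birth and death, the frequency of every rule converges once each population contains a smart rule. They secure the presence of such a rule by a 'grain of truth' assumption, or by requiring the birth of all the smart rules of an enumerable class of systems.

This leaves open which systems can actually be stabilized. A smart rule must respond optimally to a distribution of actions which includes its own action and those of the other smart rules. These demands can be inconsistent. We exhibit a computable system into which no smart rule can be inserted, whatever finite mass of other rules is inserted with it.

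Our purpose is to show that the conclusion of AS can nevertheless be obtained for every game and every selection process. Optimal behaviour is not needed. It is enough that some rules copy others at suitable moments.

### 1.2. Related Models

The closest earlier work is AS, whose model and notion of stability we adopt. Selection among rules is also studied by Blume and Easley (1992) and Dekel and Scotchmer (1992).

The grain of truth assumption comes from Kalai and Lehrer (1993), and Nachbar (1997) showed how demanding it is. Leike, Taylor, and Fallenstein (2016) and Wyeth, Hutter, Leike, and Taylor (2025) satisfy it by replacing mutual simulation with a fixed point. Their strategies randomize and are computable only in the limit, and their results concern individual learners. Our rules are deterministic machines which always halt.

Another literature stabilizes the replicator dynamics by altering them. Bauer, Broom, and Alonso (2019) add a permanent flow of mutation, which produces attracting approximate equilibria in some games but not in all. Zino, Ye, Calafiore, and Rizzo (2024) let a controller change the payoffs. We leave payoffs and selection as they are.

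We borrow several techniques. Our 'switchers' perform Doob's (1953) upcrossing argument, whose trading form is used by Shafer, Vovk, and Takemura (2012) and Garrabrant et al. (2016). A trader in that literature can divide his wealth and hold cash. A rule in our model cannot divide itself, and it may have no action which preserves its frequency. Upcrossing alone then fails (Remark 3), and a second kind of imitator is needed.

### 1.3. Outline of Model and Results

A *switcher* moves back and forth between two older rules as their relative frequency falls and rises. A *convert* copies a rule of its own cohort until recent cohorts have become frequent, and copies a given older rule from then on.

Theorem 1 says that if births are closed under these two operations, then all frequencies converge. More precisely, either the population converges in norm, or every individual rule has vanishing frequency. The only property of selection used is that rules which take the same action grow at the same rate. The computability assumptions of AS and their bounds on birth and death are all dropped. Theorem 2 says that every computable system has an arbitrarily small enlargement which is closed in this sense.

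Theorem 3 uses different entrants to exclude the second alternative whenever selection is continuous and total birth is bounded. It also bounds the total movement of the population. Theorem 7 deduces convergence of play to the set of Nash equilibria, with a bound of optimal order for the replicator dynamics.

Two qualifications are needed, and neither can be avoided. First, our condition concerns the dates and weights of births, and not only a list of rules to be born. Theorem 4 shows that no fixed list suffices. Second, under discontinuous selection the mass may pass to ever newer rules. Theorem 6 shows that sometimes no enlargement of finite mass achieves convergence in norm.

Sections 2 and 3 set out the model. Section 4 contains the stability results, Section 5 treats action frequencies, and Section 6 concludes. Appendix A states the standard theorems we use, and Appendix B contains the proofs.

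## 2. Algorithms and Computability

We identify Turing machines with their Gödel numbers, and write $\varphi_x(n)$ for the output of machine $x$ on input $n$. Finite objects, including rational numbers, are coded as natural numbers. A set is *recursively enumerable* (r.e.) if some machine lists its elements.

The underlying game is a finite $N$-player game $\Gamma=\{\mathcal A_i,\pi_i\}_{i=1}^N$, and $\Delta$ is its set of mixed action profiles. A machine is *allowable* for population $i$ if it halts on every input with an output in $\mathcal A_i$. The set of such machines is $\mathcal M_i$.

## 3. The Model

### 3.1. Trajectories

There is one population for each player. We omit the subscript $i$ when a single population is in view.

DEFINITION 1 *(Trajectory): At each date $t=0,1,\dots$ a population is a finite set $\mathcal T^t$ of types, with positive frequencies $P^t(x)$ which sum to one. Absent types have frequency zero. Type $x$ takes an action $a^t(x)$, and $Q_i^t(a)$ is the total frequency of the types taking action $a$. Each $a\in\mathcal A_i$ has a growth rate $g^t(a)>-1$, with $\sum_aQ_i^t(a)g^t(a)=0$.*

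*After growth, a proper subset of $\mathcal T^t$ dies; its total frequency at that moment is $d^{t+1}$. A finite cohort $\mathcal B^{t+1}$ of new types is then born, with total frequency $b^{t+1}<1$. The survivors obey*

$$P^{t+1}(x)=\frac{1-b^{t+1}}{1-d^{t+1}}\,\bigl(1+g^t(a^t(x))\bigr)\,P^t(x).\tag{1}$$

We put $\mathcal B^0=\mathcal T^0$ and $b^0=1$. No type is born twice: a rule which returns after its death is given a new name. A type is *permanent* if it is born and never dies. One type *follows* another at $t$ if it takes the same action at $t$. We write $P^t(S)$ for the total frequency of a set $S$, and $\|\cdot\|$ for the $\ell^1$ norm.

Equation (1) is the law of motion of AS. Definition 1 says nothing about how actions, growth rates, births and deaths are determined.

REMARK 1 *(Anonymity): If two types take the same action at $t$ and both survive, the ratio of their frequencies is the same at $t+1$ as at $t$.*

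DEFINITION 2 *(Stability): A population is stable if $\lim_tP^t(x)$ exists for every $x$. It is strongly stable if $\|P^t-P^\infty\|\to0$ for some probability distribution $P^\infty$.*

Stability of every population is the conclusion of Theorems 1, 3 and 4 of AS.

### 3.2. Computability Assumptions

A *record* of length $t$ lists, for each population and each date before $t$, a non-empty finite set of machines and an action for each of them.

DEFINITION 3 *(Computable System): A computable system $F=\{G,B,D,Z\}$ consists of the following total computable functions.*

- *Selection: for $a\in\mathcal A_i$ and rational $Q\in\Delta$, a rational $G_i(a,Q)>-1$, with $\sum_aQ_i(a)G_i(a,Q)=0$.*
- *Birth: for each record, $B_i$ gives finitely many machines of $\mathcal M_i$ which the record does not list for population $i$, with positive rational frequencies. These sum to one for the empty record, and to less than one otherwise.*
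- *Death: for each non-empty record, $D_i$ gives a proper subset of the machines last present in population $i$.*
- *Information: $Z$ maps records to natural numbers, and a total computable function $T$ recovers the length of a record from its image.*

*In the trajectory of $F$, with record $\hat h^t$ at date $t$, births and deaths are given by $B(\hat h^t)$ and $D(\hat h^t)$, actions by $a^t(x)=\varphi_x(Z(\hat h^t))$, and growth rates by $g_i^t(a)=G_i(a,Q^t)$.*

The *support* of a population is the set of all types ever born into it. We call $G$ *continuous* if it extends continuously to $\Delta$.

We say that $F$ has *bounded total birth* if $\sum_tb_i^t<\infty$, for each $i$, along every sequence of records in which each extends the last. AS ask this only along the actual trajectory. Their requirement can be converted into ours without changing that trajectory: on any record of length $t$, let $B_i$ supply those members of the actual date-$t$ cohort which are not already listed.

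### 3.3. Enlargements

DEFINITION 4 *(Enlargement): An enlargement of $F$ is a computable system, with the same $G$ and $Z$, whose trajectory arises as follows. Its types are 'residents', supplied by $B$, and 'entrants', which never die. At date $t$, the functions $B$ and $D$ are applied to the whole record so far, with $D$ acting on residents only. This gives a distribution $\tilde P^t$, in which the newborn residents have total frequency $\tilde b^t$. Finitely many entrants are then added, with positive rational masses of total $\theta^t$, and all masses are divided by $1+\theta^t$.*

*It is an $\varepsilon$-enlargement if $\theta^t\le\varepsilon(\tilde b^t+2^{-t})$ at all dates and in all populations.*

Residents may thus react to entrants. The exemption of entrants from death corresponds to the assumption by which AS protect their smart types. The birth rate of an enlargement satisfies

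$$1-b^t=\frac{1-\tilde b^t}{1+\theta^t}.\tag{2}$$

An *entry procedure* is an algorithm which, at each date $t$, receives the trajectory before $t$, the distributions $\tilde P_i^t$, and the date-$t$ outputs of all residents born so far, living or dead. It returns the masses of the new entrants and the date-$t$ actions of all entrants. It must halt whenever its earlier instructions have been carried out.

LEMMA 1 *(Implementation): For every computable system $F$ and every entry procedure, there is an enlargement of $F$ whose trajectory is the one the procedure prescribes. Its entrants are allowable machines whose outputs depend only on the date. Programs for the enlargement can be computed from programs for $F$, $T$ and the procedure.*

PROOF: See Appendix B.

## 4. Stability Results

### 4.1. Preliminaries

Let $\hat g^t=\max_{a\in\mathcal A_i}g^t(a)$, which is non-negative. A permanent type is *smart* if it attains $\hat g^t$ at every date from its birth. The following lemma is a quantitative form of the Lyapunov argument of AS. Their case is that of a single smart type, with $\eta^t=0$.

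LEMMA 2 *(Nearly Smart Types): Let $S$ be a set of permanent types with $P^{t_0}(S)>0$. Suppose that, at each $t\ge t_0$, every member of $S$ which is present has growth rate at least $\hat g^t-\eta^t$, where $0\le\eta^t<1$. Put*

$$H=-\log P^{t_0}(S)-\sum_{t\ge t_0}\log\bigl[(1-\eta^t)(1-b^{t+1})\bigr].$$

*Then $\sum_{t\ge t_0}\log(1+\hat g^t)\le H$ and $\sum_{t\ge t_0}\|P^{t+1}-P^t\|\le4H$. If $H<\infty$, the population is strongly stable.*

PROOF: See Appendix B.

The difficulty lies in supplying such types.

REMARK 2 *(Self-Reference): The machine $K_i(f)$ in Lemma 1 of AS obtains $Q^t$ by running the types present at $t$ on the current input. If it is itself present, it calls itself on the same input and does not halt. Read literally, therefore, it cannot belong to the support of the system it simulates, contrary to their Theorems 2 and 5. Their convergence argument remains valid whenever a smart type does exist. None of our results depends on this remark.*

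### 4.2. Global Stability with Imitation

The first kind of imitator profits from oscillations between two given types.

DEFINITION 5 *(Switchers): Let $x$ and $y$ be permanent, let $0<\alpha<\beta$ be rational, and let $K\ge1$ be an integer. An $(x,y,\alpha,\beta,K)$-switcher is a permanent type $w$, born no earlier than $x$ and $y$, whose actions agree with the following rule. It is 'waiting', 'holding' or 'retired', and starts out waiting. At each date, unless it has retired, it first updates its mode:*

- *if $P^t(w)\ge KP^t(x)$, it retires for good;*
- *otherwise, if it is waiting and $P^t(y)/P^t(x)<\alpha$, it starts holding;*
- *otherwise, if it is holding and $P^t(y)/P^t(x)>\beta$, it starts waiting.*

*It then follows $y$ if it is holding, and follows $x$ if it is not.*

The second kind profits from the rise of recent cohorts.

DEFINITION 6 *(Turnover Dates): For an integer $m\ge1$, let $u_0=0$. Let $u_{n+1}$ be the first $t>u_n$, if there is one, at which the types born in $(u_n,t]$ have total frequency at least $1/m$. These are the $m$-turnover dates. For $s\ge1$, let $\tau_m(s)$ be the first of them which is at least $s$, or $\infty$ if there is none.*

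DEFINITION 7 *(Converts): Let $x$ be permanent and born by date $s\ge1$. The cohort $\mathcal B^s$ contains $(x,m)$-converts in proportion $c$ if there is a map $M:\mathcal B^s\to\mathcal B^s$ with the following properties. Each $M(y)$ is permanent. It follows $y$ at every date before $\tau_m(s)$ at which $y$ is present, and follows $x$ from $\tau_m(s)$ on. Moreover,*

$$P^s(w)\ge c\sum_{y:\,M(y)=w}P^s(y)\qquad\forall\,w\in\mathcal B^s.\tag{3}$$

DEFINITION 8 *(Closure under Imitation): A population is closed under imitation if*

*(a) it contains an $(x,y,\alpha,\beta,K)$-switcher for all permanent $x,y$ and all $\alpha,\beta,K$; and*

*(b) for each permanent $x$ and each $m$ there is a $c>0$ such that all sufficiently late cohorts contain $(x,m)$-converts in proportion $c$.*

The switchers may be born arbitrarily late and with arbitrarily small frequencies. The constants $c$ may also be arbitrarily small. Neither part of the definition refers to payoffs or growth rates.

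The intuition for our main result is as follows. Suppose that the frequency of $x$ does not tend to zero. Then the mass which follows $x$ for ever must stay bounded relative to $x$. Every turnover date adds a fixed amount of converts to this mass, so there can be only finitely many such dates. A finite set of types therefore carries almost all the weight at all times. None of these types can oscillate relative to $x$, or a switcher would retire with too large a frequency.

THEOREM 1 *(Stability with Imitation): In any trajectory, a population which is closed under imitation is stable. More precisely, either*

*(i) it is strongly stable, or*

*(ii) $P^t(x)\to0$ for every $x$.*

PROOF: See Appendix B.

Under closure, then, strong stability needs only one type whose frequency does not vanish, a condition which is also necessary. Our next result says that closure can always be arranged.

THEOREM 2 *(Existence with Imitation): For every game, every computable system $F$ and every rational $\varepsilon\in(0,1]$, one can effectively construct an $\varepsilon$-enlargement of $F$ in which every population is closed under imitation, and hence stable. The entry procedure does not depend on the payoffs or on $F$.*

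PROOF: See Appendix B.

The proof has to give converts to the converts themselves, within a finite cohort. This is possible because a second conversion of the same kind supersedes the first. The conversions compose like the moves of a move-to-front list (see Brown 2000), and so generate only finitely many rules.

REMARK 3 *(Switchers Are Not Enough): Part (a) of Definition 8 does not by itself imply stability.*

PROOF: Let $x$ be alone at date 0 and always play 0. There are no deaths, and the birth rates after date 0 sum to $1/10$. At each date $3k+1$ a type is born which plays 1 twice and then plays 0 for ever. Selection first raises its frequency to $1/2$, and then restores its birth frequency. At date $3k+3$ a type is born which always plays 0. It is a switcher for every pair of older types, since all of them play 0 from then on. Yet $P^{3k+1}(x)\ge9/10$ and $P^{3k+2}(x)\le1/2$ for all $k$.

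Q.E.D.

### 4.3. Strong Stability with Continuous Selection

When $G$ is continuous, a set of entrants can jointly do the work of a smart type. At each date they divide themselves among the actions so as to approximate a fixed point. As in Garrabrant et al. (2016), the approximation is found by searching the rationals, and the errors are summable.

The obstacle is that each entrant takes a single action, and old entrants are far heavier than the permitted error. We overcome it by making each entrant small relative to the total mass of the next date's entrants. Each generation can then fill the gaps left by the previous one, much as in Kakeya's (1914) condition for the subsums of a series to fill an interval.

THEOREM 3 *(Strong Stability): Let $F$ be a computable system with continuous $G$, and let $\varepsilon\in(0,1]$ be rational. One can effectively construct an enlargement with $\theta_i^t=\varepsilon2^{-t}$ in which, for every $i$,*

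$$\sum_{t\ge0}\log(1+\hat g_i^t)\le H_i\qquad\text{and}\qquad\sum_{t\ge0}\|P_i^{t+1}-P_i^t\|\le4H_i,\tag{4}$$

*where*

$$H_i=\log\frac1\varepsilon+3+\sum_{t\ge1}\log\frac1{1-\tilde b_i^t}.$$

*If $F$ has bounded total birth, every population is therefore strongly stable. The entry procedure depends only on $G$ and $\varepsilon$.*

PROOF: See Appendix B.

The same procedure thus serves for all initial populations and all birth, death and information functions. It needs no modulus of continuity for $G$.

### 4.4. The Limits of Stabilization

AS sought a condition of the form 'the support contains a given set of rules'. The support of a computable system is an r.e. set of allowable machines, so any such condition which can be met at all is covered by the next theorem.

The *replicator dynamics* are given by $G_i(a,Q)=\lambda[\pi_i(a,Q_{-i})-\pi_i(Q)]$, where $\lambda>0$ and payoffs are extended to mixed profiles by expectation.

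THEOREM 4 *(No Fixed Support Suffices): There is a $2\times2$ game with the following property. For any r.e. sets $\mathcal L_1\subseteq\mathcal M_1$ and $\mathcal L_2\subseteq\mathcal M_2$, some computable system with replicator dynamics, bounded total birth and no deaths has supports containing $\mathcal L_1$ and $\mathcal L_2$, and a first population which is not stable.*

PROOF: See Appendix B.

In their footnote 14, AS conjecture that no computable system has all possible smart machines in its support. They also conjecture that these machines are effectively inseparable from the non-allowable ones. A short diagonal argument settles both statements.

THEOREM 5 *(The Set of Smart Machines): Suppose that $|\mathcal A_i|\ge2$. Let $\mathcal K\subseteq\mathcal M_i$ contain, for every computable system without deaths or births after date 0, a machine whose output maximizes growth in population $i$ at every date. Then there is no r.e. set $W$ with $\mathcal K\subseteq W\subseteq\mathcal M_i$.*

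PROOF: See Appendix B.

Hence $\mathcal K$ and the complement of $\mathcal M_i$ have no disjoint r.e. supersets at all, and are in particular effectively inseparable.

Finally, continuity cannot be dropped from Theorem 3, nor alternative (ii) from Theorem 1.

THEOREM 6 *(Escape of Mass): In any game with $\mathcal A_i=\{0,1\}$, there is a computable system, without deaths or births after date 0, such that population $i$ is not strongly stable in any enlargement with $\sum_t\theta_i^t<\infty$. No such enlargement has a smart type in population $i$.*

PROOF: See Appendix B.

This system is beyond the reach of smart types however they are constructed. Theorem 2 still applies to it.

## 5. The Limit Points of Play

A continuous $G$ is *monotonic* if $\pi_i(a,Q_{-i})>\pi_i(a',Q_{-i})$ implies $G_i(a,Q)>G_i(a',Q)$ for all $Q\in\Delta$. A profile is a *$\delta$-equilibrium* if no player can gain more than $\delta$ by deviating. The first part of the next result is the conclusion of Theorem 6 of AS, obtained without assuming that smart types are present.

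THEOREM 7 *(Nash Equilibria): Let $F$ have bounded total birth and continuous monotonic selection. In the enlargement of Theorem 3, every limit point of $Q^t$ is a Nash equilibrium of $\Gamma$. Under the replicator dynamics, for every $\delta>0$, the number of dates at which $Q^t$ is not a $\delta$-equilibrium is at most*

$$\frac{\sum_iH_i}{\log(1+\lambda\delta)}.$$

PROOF: See Appendix B.

REMARK 4 *(The Order Is Optimal): For a fixed number of players, the order $\log(1/\varepsilon)/(\lambda\delta)$ cannot be improved by any choice of $\varepsilon$-enlargement.*

PROOF: Let player 1 receive $2\delta$ from action 1 and nothing from action 0, with $\delta$ rational. Let the only resident of population 1 always play 0. Then $\sum_t\theta_1^t\le3\varepsilon$, so the entrants have total frequency at most $3\varepsilon(1+2\lambda\delta)^t$ at date $t$. While this is below $1/2$, the profile $Q^t$ is not a $\delta$-equilibrium. That is the case for at least $\log(1/(6\varepsilon))/\log(1+2\lambda\delta)$ dates.

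Q.E.D.

## 6. Concluding Remarks

### 6.1. What the Entrants Know

The procedure of Theorem 2 uses only the past and present frequencies in one population and the outputs of the rules being copied. Lemma 1 simulates $F$ in order to recover these data from the date, since the model guarantees no more information than that.

The entrants of Theorem 3 use the selection functions of all populations. There is therefore no conflict with the impossibility theorem of Hart and Mas-Colell (2003) for uncoupled dynamics.

### 6.2. The Role of Computability

Computability plays no part in Theorem 1. It is used to show that the stabilizing rules belong to the same class as the rules they stabilize. We make no claim of efficiency: the cohorts in Theorem 2 are very large, and Theorem 3 solves a fixed point problem at every date. Biggar, Papadimitriou, and Piliouras (2026) discuss the complexity obstacles facing dynamics which reach Nash equilibrium in all games.

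## APPENDIX A

Theorems A.1 to A.3 can be found in Rogers (1967). Theorem A.4 is due to Kakutani (1941).

THEOREM A.1 *(s-m-n): There is an injective total computable function $\mathsf s$ such that $\varphi_{\mathsf s(e,i,k)}(n)\simeq\varphi_e(i,k,n)$ for all $e,i,k,n$. Here $\simeq$ means that both sides are undefined, or both are defined and equal.*

THEOREM A.2 *(Recursion): From a program for a partial computable function $C$, one can compute an $e$ such that $\varphi_e(i,k,n)\simeq C(e,i,k,n)$ for all $i,k,n$.*

THEOREM A.3 *(Enumeration): A non-empty r.e. set is the range of a total computable function, which can be taken injective if the set is infinite.*

THEOREM A.4 *(Fixed Point): A correspondence from a non-empty compact convex subset of $\mathbb R^n$ to itself, with closed graph and non-empty convex values, has a fixed point.*

## APPENDIX B

PROOF OF LEMMA 1: Let $L$ be the set of machines which some $B_i$ supplies on some record. It is r.e., and all its members halt on every input. Number the entrants of each population in order of creation. The $k$-th entrant of population $i$ will be the machine $\mathsf s(e,i,k)$. By Theorem A.2, choose $e$ so that $\varphi_e(i,k,n)$ is computed in two steps.

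1. Run the enumeration of $L$ for $n$ steps. If $\mathsf s(e,i,k)$ has appeared, loop for ever.
2. Generate the enlarged trajectory up to date $T(n)$, entering the entrants in the record under the names just described. Obtain the actions of residents by running their machines, and those of entrants from the entry procedure. Output the action at date $T(n)$ of the $k$-th entrant of population $i$, or a fixed element of $\mathcal A_i$ if it has not yet been created.

If $\mathsf s(e,i,k)$ belonged to $L$, step 1 would make it loop on all large inputs, which no member of $L$ does. Hence step 1 never loops, and no entrant shares its name with a resident. Entrants have distinct names because $\mathsf s$ is injective.

Step 2 never runs an entrant's machine. It runs only $G,B,D,Z,T$, members of $L$, and the entry procedure. By induction on the date, it halts. So every entrant is allowable and takes the prescribed actions.

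The enlarged record of length $t$ is computable from $t$. On that record, let the new birth and death functions give the date-$t$ cohort and deaths of Definition 4. On all other records, let them agree with $B$ and $D$. This is the required system, and every step of its construction is effective.

Q.E.D.

PROOF OF LEMMA 2: Since $\hat g^t\ge0$, we have $1+\hat g^t-\eta^t\ge(1+\hat g^t)(1-\eta^t)$. By (1),

$$P^{t+1}(S)\ge P^t(S)\,(1+\hat g^t)(1-\eta^t)\,\frac{1-b^{t+1}}{1-d^{t+1}}.$$

Iterating, and using $P^t(S)\le1$, we obtain

$$\sum_{t\ge t_0}\Bigl[\log(1+\hat g^t)-\log(1-d^{t+1})\Bigr]\le H.\tag{B.1}$$

This gives the first claim.

Let $q$ be the total frequency of the types with positive growth at $t$, and let $v$ be their total gain, which equals the total loss of the others. Then $v\le q\hat g^t$ and $v\le1-q$. Hence $v(1+\hat g^t)\le q\hat g^t+(1-q)\hat g^t=\hat g^t$, and so $v\le\log(1+\hat g^t)$.

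Growth, death and birth move the distribution by $2v$, $2d^{t+1}$ and $2b^{t+1}$ respectively. Therefore

$$\|P^{t+1}-P^t\|\le2\log(1+\hat g^t)+2d^{t+1}+2b^{t+1}.$$

By (B.1), the first two terms sum over $t$ to at most $2H$. By the definition of $H$, so does the third. If $H<\infty$, the sequence $P^t$ is Cauchy in $\ell^1$, and its limit is a probability distribution.

Q.E.D.

PROOF OF THEOREM 1: Suppose that (ii) fails, and fix $x$ with $p=\limsup_tP^t(x)>0$. Then $x$ is permanent.

Let $S$ be a finite set of permanent types, all present at $t$, which follow $x$ from $t$ on. By Remark 1, the ratio $P^{t'}(S)/P^{t'}(x)$ is constant for $t'\ge t$. It is also at most $1/P^{t'}(x)$. Hence

$$\frac{P^t(S)}{P^t(x)}\le\frac1p.\tag{B.2}$$

*Step 1: for each $m$ there is a finite set $E_m$, containing $x$, with $P^t(E_m)\ge1-1/m$ for all $t$.*

Choose $c>0$ and $s_0$ such that every cohort born at a date $s\ge s_0$ contains $(x,m)$-converts in proportion $c$. Consider consecutive $m$-turnover dates $u_n<u_{n+1}$ with $u_n\ge s_0$, and write $u=u_{n+1}$. Let $C_n$ be the set of types born in $(u_n,u]$, and let $S_n\subseteq C_n$ consist of their images under the maps $M$ of their cohorts.

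If $y\in C_n$ is born at $s$, then $\tau_m(s)=u$. If $y$ is still present at $u$, it has taken the same actions as $M(y)$ at all dates from $s$ to $u-1$. Otherwise $P^u(y)=0$. In both cases

$$P^u(y)\le P^s(y)\,\frac{P^u(M(y))}{P^s(M(y))}.$$

Summing over $y$ and using (3) gives $P^u(S_n)\ge cP^u(C_n)\ge c/m$. In particular, $P^u(S_n)/P^u(x)\ge c/m$. The members of $S_n$ are permanent and follow $x$ from $u$ on, so this ratio never changes again.

The sets $S_n$ are disjoint. By (B.2) there are at most $m/(cp)$ of them. So there is a last $m$-turnover date, and the types born after it always have total frequency below $1/m$. Let $E_m$ consist of $x$ and the types born by that date.

*Step 2: for every $y$, the ratio $r^t(y)=P^t(y)/P^t(x)$ has a finite limit $r(y)$.*

If $y$ is not permanent, the ratio is eventually zero. Let $y$ be permanent. Since $\liminf_tr^t(y)\le1/p$, it is enough to exclude the existence of positive rationals $\alpha,\beta$ with

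$$\liminf_tr^t(y)<\alpha<\beta<\limsup_tr^t(y).$$

Suppose that they exist. Take an integer $K>1/p$ and an $(x,y,\alpha,\beta,K)$-switcher $w$. By (B.2), $w$ never retires. It therefore completes infinitely many spells of holding.

While $w$ waits, $P^t(w)/P^t(x)$ is constant. Over a spell of holding which starts at $t$ and ends at $t'$, Remark 1 shows that this ratio is multiplied by $r^{t'}(y)/r^t(y)>\beta/\alpha$. So the ratio eventually reaches $K$, and $w$ retires. This is a contradiction.

*Step 3: convergence in norm.*

Let $R_m=\sum_{y\in E_m}r(y)$, which is finite and at least one. By Step 1, once $x$ is born,

$$1-\frac1m\le P^t(x)\sum_{y\in E_m}r^t(y)\le1.$$

All limit points of $P^t(x)$ therefore lie in $[(1-1/m)/R_m,\,1/R_m]$, an interval of length at most $1/m$. As $m$ is arbitrary, $P^t(x)\to p$. Hence $P^t(y)\to P^\infty(y)=p\,r(y)$ for every $y$.

The limit has total mass at most one, and $P^\infty(E_m)\ge1-1/m$ for all $m$. So it is a probability distribution, and $\limsup_t\|P^t-P^\infty\|\le2/m$ for every $m$. This proves (i).

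Q.E.D.

PROOF OF THEOREM 2: By Lemma 1 it is enough to describe an entry procedure. We treat each population separately.

Number its types $x_0,x_1,\dots$ in order of birth. At least one type will be born at each date, so $x_k$ is born by date $k$. Fix two computable lists, indexed from 1, with repetitions allowed. The first contains all quintuples $(k,l,\alpha,\beta,K)$ with $\alpha,\beta,K$ as in Definition 5, and its $s$-th entry has $k,l<s$. The second contains all pairs $(k,m)$ with $m\ge1$, and its $j$-th entry $(k_j,m_j)$ has $k_j<j$. Put $c_j=\varepsilon2^{-j-2}$.

*The cohorts.* There are no entrants at date 0. At date $s\ge1$, let $Y$ consist of the newborn residents and one entrant. This entrant applies the rule of Definition 5 to $(x_k,x_l,\alpha,\beta,K)$, where $(k,l,\alpha,\beta,K)$ is the $s$-th quintuple. It plays a fixed action if $x_k$ or $x_l$ is dead.

Let $V$ be the finite set of words without repeated letters over $\{1,\dots,s\}$, including the empty word. Write $v\setminus j$ for the word $v$ with the letter $j$ deleted, if it occurs. The cohort is $V\times Y$. The pair $(\emptyset,y)$ is $y$ itself, and all other pairs are entrants.

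For a word $jv$ with first letter $j$, the type $(jv,y)$ follows $(v,y)$ before date $\tau_{m_j}(s)$, and follows $x_{k_j}$ from that date on. To follow a dead resident is to play the output of its machine.

Each of these instructions refers to an older type or a shorter word, so all actions are well defined. The mode of a switcher at $t$, and whether $\tau_m(s)\le t$, are determined by $P^0,\dots,P^t$. The procedure can therefore compute all actions at $t$ once it has chosen the new masses.

*The masses.* Define $\nu$ on $V\times Y$ to be $\tilde P^s(y)$ at each newborn resident $y$, $\varepsilon2^{-s-1}$ at the new switcher, and zero elsewhere. For $j\le s$, define

$$M_j(v,y)=\bigl(j(v\setminus j),\,y\bigr).$$

Let $C$ be the linear map on $\mathbb R^{V\times Y}$ given by

$$(C\mu)(w)=\sum_{j\le s}c_j\sum_{z:\,M_j(z)=w}\mu(z).$$

Its matrix is rational and non-negative, and every column sums to $c=\sum_{j\le s}c_j\le\varepsilon/4$. Give the cohort the masses

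$$\mu=\sum_{n\ge0}C^n\nu=(I-C)^{-1}\nu.$$

These are rational and computable. They are positive, because each $(v,y)$ is reached from $(\emptyset,y)$ by applying maps $M_j$. They agree with $\nu$ on $Y$, because no $M_j$ produces an empty word. Their total is $\|\nu\|/(1-c)$. Since $c/(1-c)\le\varepsilon/3$,

$$\theta^s\le\varepsilon2^{-s-1}+\frac\varepsilon3\bigl(\tilde b^s+2^{-s-1}\bigr)\le\varepsilon\bigl(\tilde b^s+2^{-s}\bigr).$$

Thus we have an $\varepsilon$-enlargement.

*Closure.* Part (a) holds because every quintuple is listed. For part (b), let $x$ be permanent, let $m\ge1$, and choose $j$ with $x_{k_j}=x$ and $m_j=m$. We show that $M_j$ satisfies Definition 7, with proportion $c_j$, for every $s\ge j$.

Inequality (3) follows from $\mu=\nu+C\mu$, since all masses are divided by the same number. Each $M_j(v,y)$ is an entrant, hence permanent. It follows $x$ from $\tau_m(s)$ on, and follows $(v\setminus j,y)$ before then.

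It remains to check that $(v,y)$ and $(v\setminus j,y)$ take the same action at every date $t$ with $s\le t<\tau_m(s)$. We use induction on the length of $v$. The claim is trivial if $v$ is empty, and holds by definition if $v$ begins with $j$. Otherwise $v=j'v'$ with $j'\ne j$, and $v\setminus j=j'(v'\setminus j)$. If $t\ge\tau_{m_{j'}}(s)$, both types follow $x_{k_{j'}}$. If not, they follow $(v',y)$ and $(v'\setminus j,y)$, which agree by the induction hypothesis.

Every population is thus closed under imitation, and Theorem 1 gives stability.

Q.E.D.

PROOF OF THEOREM 3: Put $\theta^t=\varepsilon2^{-t}$, $\eta^t=2^{-t-2}$ and $A=\max_i|\mathcal A_i|$. Note that $\prod_{t\ge0}(1-\eta^t)\ge1/2$. Let $E_i^t$ denote the set of entrants born into population $i$ at $t$.

At date $t$ the procedure searches through all ways of dividing the mass $\theta^t$, in each population, among finitely many new entrants with positive rational masses, and of assigning actions to all entrants. It stops at the first choice such that, in every population $i$:

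(I) every entrant takes an action $a$ with $G_i(a,Q^t)\ge\max_{a'}G_i(a',Q^t)-\eta^t$, where $Q^t$ is the profile resulting from the choice;

(II) each member of $E_i^t$ has at most a fraction $\theta^{t+1}/(2A)$ of the mass of $E_i^t$.

Both conditions are decidable. We show by induction that the search ends. Suppose that it has ended at every date before $t$. The date-$t$ frequencies of residents and old entrants, and the total $P_i^t(E_i^t)=\theta^t/(1+\theta^t)$, do not depend on the choice made at $t$.

*Step 1: old entrants are small.* We claim that

$$P_i^t(w)\le\frac1A\,P_i^t(E_i^{s+1})\qquad\forall\,w\in E_i^s,\ \ s<t.\tag{B.3}$$

By (I), at any date $u<t$ the growth factors of two entrants of the same population have ratio at most $1/(1-\eta^u)$. Together with (II), this gives

$$\tilde P_i^{s+1}(w)\le\frac{\tilde P_i^{s+1}(w)}{\tilde P_i^{s+1}(E_i^s)}\le\frac{\theta^{s+1}}{2A(1-\eta^s)}.$$

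The set $E_i^{s+1}$ is added with mass $\theta^{s+1}$. So at date $s+1$ the frequency of $w$ is at most $1/(2A(1-\eta^s))$ times that of $E_i^{s+1}$. Each date $u$ with $s<u<t$ multiplies this ratio by at most $1/(1-\eta^u)$. The bound on $\prod(1-\eta^u)$ now gives (B.3).

*Step 2: a fixed point.* Let $R_i(a)$ be the total frequency of the residents of population $i$ which play $a$ at $t$. Let $m_i$ be the total frequency of its entrants, old and new. For $\sigma\in\Delta$, put $Q_i(\sigma)=R_i+m_i\sigma_i$.

Associate with $\sigma$ the set of profiles $\sigma'$ such that each $\sigma_i'$ is supported on the maximizers of $G_i(\cdot,Q(\sigma))$. By continuity of $G$, Theorem A.4 applies to this correspondence. Let $\sigma^*$ be a fixed point.

*Step 3: assigning the actions.* Give each action $a\in\mathcal A_i$ a capacity $m_i\sigma_i^*(a)$. Place the old entrants on actions one at a time, in order of birth, without exceeding any capacity.

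This is always possible. When $w\in E_i^s$ is to be placed, the total unused capacity equals the total frequency of the entrants not yet placed. These include all of $E_i^{s+1}$. By (B.3) the unused capacity is at least $AP_i^t(w)$, so some action has room for $w$.

When all old entrants have been placed, the unused capacities $\rho_i(a)$ sum to the rational number $P_i^t(E_i^t)$. Choose a non-negative rational vector $\rho_i'$ close to $\rho_i$, with the same sum and the same support. Let new entrants of total frequency $\rho_i'(a)$ play $a$.

Every entrant now plays an action in the support of $\sigma_i^*$, and $Q^t$ is as close to $Q(\sigma^*)$ as we wish. By continuity, (I) holds when all the $\rho_i'$ are close enough to the $\rho_i$. Dividing each positive $\rho_i'(a)$ into sufficiently many equal parts gives (II) without changing $Q^t$. Hence the search ends, and Lemma 1 provides the enlargement.

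*Step 4: the bounds.* Apply Lemma 2 with $t_0=0$ and with $S$ the set of all entrants of population $i$. We have $P_i^0(S)=\varepsilon/(1+\theta^0)$. By (2),

$$H\le\log\frac1\varepsilon+\sum_{t\ge0}\log(1+\theta^t)+\log2+\sum_{t\ge1}\log\frac1{1-\tilde b_i^t}\le H_i,$$

because $\sum_t\theta^t\le2$. This proves (4). Bounded total birth makes $H_i$ finite.

Q.E.D.

PROOF OF THEOREM 4: Let both players have actions 0 and 1. Player 1 receives 1 if the actions match and 0 otherwise. Player 2 always receives 0. Take the replicator dynamics with $\lambda=1/2$, and any information function.

Enlarging $\mathcal L_i$ if necessary, we may list it without repetitions as $\ell_i^0,\ell_i^1,\dots$ (Theorem A.3). Let $F$ start with $\ell_i^0$ alone, and introduce $\ell_i^t$ at date $t\ge1$ with frequency $b^t=2^{-t-3}$, omitting it on records which already list it. There are no deaths.

We enlarge $F$ at date 0 only. Population 1 receives two entrants $x_0$ and $x_1$ of mass 1 each. Population 2 receives one entrant $z$ of mass 7. Since $G_2=0$ and $\sum_{t\ge1}b^t=1/8$, we have $P_2^t(z)\ge(7/8)^2>3/4$ at all dates.

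One of $x_0,x_1$ is called the favourite, initially $x_0$. At the start of any date at which the favourite's frequency exceeds $2/3$, the two exchange roles. The one which is not the favourite plays 0. Now consider all types of population 1 other than the favourite, and choose an action $a$ played by at most half of their total frequency. The favourite and $z$ both play $a$. This is the majority device familiar from Littlestone and Warmuth (1994). By Lemma 1, these instructions define a computable system.

Let $a'$ be the other action. As $Q_2^t(a)>3/4$, we have $g_1^t(a)-g_1^t(a')\ge1/4$ and $g_1^t(a')\le0$. Thus $(1+g_1^t(a'))/(1+g_1^t(a))\le4/5$. Let $\rho^t$ be the total frequency of the other types divided by that of the favourite. Growth multiplies it by at most $\frac12+\frac12\cdot\frac45=\frac9{10}$. So, as long as the favourite is unchanged,

$$1+\rho^{t+1}\le\frac{1+\frac9{10}\rho^t}{1-b^{t+1}}.$$

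If the roles were never exchanged again, this would give $\rho^t\to0$, which forces an exchange. The roles are therefore exchanged infinitely often. Hence $P_1^t(x_0)$ is infinitely often above $2/3$ and infinitely often below $1/3$.

Q.E.D.

PROOF OF THEOREM 5: Suppose that such a $W$ exists, and list it as $w_0,w_1,\dots$ Let $z$ be a machine which, on input $n$, plays an action different from $\varphi_{w_n}(n)$. It is allowable because every $w_n$ is.

Consider the system in which $Z$ reports the date, population $i$ consists of $z$ alone, and

$$G_i(a,Q)=\tfrac12\Bigl[Q_i(a)-\sum_{a'}Q_i(a')^2\Bigr].$$

Each other population consists of one constant rule and has zero growth rates. There are no deaths or later births. At date $t$, the only growth-maximizing action in population $i$ is that of $z$, and $w_t$ does not output it. So no member of $W$ maximizes growth at every date, contradicting $\mathcal K\subseteq W$.

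Q.E.D.

PROOF OF THEOREM 6: Let $q=\min\{Q_i(0),Q_i(1)\}$. Give the less frequent action (action 0 in a tie) the growth factor $1+G_i=2/(1+q)$, and give the other action the factor $1/(1+q)$. This is a valid selection function. The residents of population $i$ are the two constant rules. Each other population consists of one constant rule and has zero growth rates.

Consider an enlargement with $\sum_t\theta_i^t<\infty$. Growth at date $t$ moves the distribution by $2q^t(1-q^t)/(1+q^t)\ge2q^t/3$. Entry then moves it by at most $2\theta_i^{t+1}$. Strong stability would therefore imply $q^t\to0$.

The two residents always take different actions. So the product of their frequencies is multiplied at date $t$ by

$$\frac2{(1+q^t)^2(1+\theta_i^{t+1})^2}.$$

If $q^t\to0$, this factor tends to 2 and the product is unbounded, which is impossible. Hence the population is not strongly stable. By (2) and Lemma 2, it contains no smart type.

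Q.E.D.

PROOF OF THEOREM 7: By (4), $\hat g_i^t\to0$ for every $i$. Let $\bar Q$ be a limit point of $Q^t$. By continuity, $\max_aG_i(a,\bar Q)=0$ and $\sum_a\bar Q_i(a)G_i(a,\bar Q)=0$. Every action in the support of $\bar Q_i$ therefore maximizes $G_i(\cdot,\bar Q)$. By monotonicity it is a best reply to $\bar Q_{-i}$, so $\bar Q$ is a Nash equilibrium.

Under the replicator dynamics, $\hat g_i^t$ is $\lambda$ times the largest gain which player $i$ can obtain by deviating from $Q^t$. By (4), this gain exceeds $\delta$ at no more than $H_i/\log(1+\lambda\delta)$ dates. Summing over $i$ completes the proof.

Q.E.D.
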